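# On the Morse Index of the Shape Hessian of the Tracking Functional Without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $L^2$ tracking of a desired state $y_d$ by the solution $y$ of a Dirichlet problem on a variable domain in $\mathbb R^N$. The data and the reference shape are smooth, and $\partial_{\mathbf n}y\ne0$ on its boundary $\Gamma$. At a critical shape, the shape Hessian degenerates where $y_d$ vanishes on $\Gamma$. We give a pointwise criterion which decides, apart from the case of equality, whether the Morse index is finite. At simple zeros of $y_d|_\Gamma$ it reads
$$(\partial_{\mathbf n}y+\partial_{\mathbf n}y_d)^2+c_N|\nabla_\Gamma y_d|^2<2(\partial_{\mathbf n}y)^2,$$
with $c_2=0$ and $c_N=(\sqrt3-1)^2$ for $N\ge3$. We also consider smooth perturbations of small size $\varepsilon$ of an attainable target. If an explicit boundary function is positive, there is a unique nearby critical shape, and it is a local minimizer. If this function is negative somewhere, every critical shape in a fixed Sobolev neighborhood has Morse index at least $c\,\varepsilon^{1-N}$.

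**Keywords** Shape optimization · Shape Hessian · Morse index · Tracking functional

**Mathematics Subject Classification** 49Q10 · 49Q12 · 49K40 · 35S05

## 1 Introduction

Once a critical shape has been found, one wants to know whether it is a local minimizer, whether it survives errors in the data, and whether discretizations converge to it. The answers depend on the sign of the shape Hessian. The computation of such Hessians goes back to Fujii [1], Simon [2], and Delfour and Zolésio [3]. For the $L^2$ tracking functional constrained by the Poisson equation, Kasumba and Kunisch [4] derived the Hessian without differentiating the state. We ask when their expression is nonnegative up to finitely many directions. In other words, we look for the Legendre condition of this problem.

The passage from a positive Hessian to local minimality was studied by Dambrine and Pierre [5] and, in a general framework, by Dambrine and Lamboley [6]. That framework requires a leading part which is coercive in a Sobolev space of fixed order. Coercivity also underlies the convergence theory of Eppler, Harbrecht and Schneider [7]. For several tracking functionals it is known to fail in the natural norm; see [8] and the account in [9]. Symbols of shape Hessians were used by Arian and Ta'asan [10]. For the functional of [4], however, the principal symbol at a critical shape is $y_d^2|\xi|$. It is never negative, and it gives no information where $y_d$ vanishes on the boundary. At a simple zero, terms of orders $1$, $0$ and $-1$ have the same strength. To our knowledge, this situation has not been analyzed.

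In this paper, we treat it for smooth data and smooth shapes on whose boundary $\partial_{\mathbf n}y\neq0$. We reduce the Hessian near a simple zero to a one-dimensional Schrödinger operator, which for $N\geq 3$ has the potential of Pöschl and Teller [11]. This gives the inequality in the abstract and shows that its constants are optimal. Multiple zeros are covered as well.

The inequality fails when $\partial_{\mathbf n}y_d$ is close to $\partial_{\mathbf n}y$, that is, when the fit is good. Following this observation, we show that arbitrarily small smooth errors in an attainable target can remove every local minimizer from a fixed neighborhood of the exact shape. This differs from the classical nonexistence of global minimizers [12], which is caused by fine perforation. Here the cost is lowered by smooth, arbitrarily small deformations of the boundary.

Section 2 contains the setting and a convenient form of the Hessian. The criterion and its sharpness are proved in Sect. 3. Nearly attainable targets are treated in Sect. 4, and Sect. 5 concludes.

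## 2 Problem Setting, Notations and Definitions

Let $N\ge2$ and $f,y_d\in C^\infty(\mathbb R^N)$. We consider
$$J(\Omega)=\frac12\int_\Omega|y-y_d|^2\,d\Omega,$$
where the state $y$ and the adjoint state $p$ satisfy
$$-\Delta y=f,\quad -\Delta p=y-y_d\ \text{ in }\Omega,\qquad y=p=0\ \text{ on }\Gamma:=\partial\Omega. \tag{1}$$
The reference domain $\Omega$ is bounded and of class $C^\infty$. Its outer normal is $\mathbf n$, and $\kappa=\operatorname{div}_\Gamma\mathbf n$. **Throughout, we assume that**
$$a:=\partial_{\mathbf n}y\ne0\quad\text{everywhere on }\Gamma. \tag{2}$$
By Hopf's lemma, this holds if $f\ge0$ and $f\not\equiv0$ in $\Omega$. We write $(\cdot,\cdot)$ for the product of $L^2(\Gamma)$ and $\|\cdot\|_t$ for the norm of $H^t:=H^t(\Gamma)$.

### 2.1 Boundary Operators

Let $Hw$ be the harmonic extension of $w$ to $\Omega$, and let $\Lambda w=\partial_{\mathbf n}Hw$. The $L^2$ adjoint of $H$ is $H^*F=-\partial_{\mathbf n}\psi$, where $-\Delta\psi=F$ and $\psi|_\Gamma=0$. We use the following standard facts; see [13, Chap. 7] and [14, 15].

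The operators $\Lambda$ and $H^*H$ are self-adjoint classical pseudodifferential operators, with principal symbols $|\xi|$ and $1/(2|\xi|)$. The map $H^*H:H^t\to H^{t+1}$ is an isomorphism for every $t$, and $\|Hw\|_{L^2(\Omega)}$ is equivalent to $\|w\|_{-1/2}$. The orthogonal projection of $L^2(\Omega)$ onto the harmonic functions is
$$\Pi=H(H^*H)^{-1}H^*,$$
and it preserves $C^\infty(\bar\Omega)$.

If $T$ is a classical operator of order $2t$ whose principal symbol has positive real part, Gårding's inequality states that $\operatorname{Re}(Tw,w)\ge c\|w\|_t^2-C_{t'}\|w\|_{t'}^2$ for every $t'$. Suppose instead that the principal symbol vanishes over a point $x_0$. Apply the inequality to $\delta(1-\Delta_\Gamma)^t\pm\chi T\chi$, with a cutoff $\chi$ near $x_0$. For every $\delta>0$, this gives a neighborhood $U$ of $x_0$ such that
$$|(Tw,w)|\le\delta\|w\|_t^2+C_\delta\|w\|_{t-1/2}^2\quad\text{for real }w\in C_c^\infty(U). \tag{3}$$

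### 2.2 Shape Hessian

Put $r:=\frac12y_d^2+\nabla y\cdot\nabla p$ and $b:=\partial_{\mathbf n}p$. For a smooth field $\mathbf V$, let $d^2J(\Omega)(\mathbf V,\mathbf V)$ be the derivative of $dJ((id+t\mathbf V)\Omega)\mathbf V$ at $t=0$. By [4, Theorems 3.2 and 4.1, (53), (54)],
$$dJ(\Omega)\mathbf V=\int_\Gamma r\,\mathbf V\cdot\mathbf n\,d\Gamma, \tag{4}$$
$$d^2J(\Omega)(\mathbf V,\mathbf V)=\int_\Gamma\big(a\,\partial_{\mathbf n}\hat P+b\,\partial_{\mathbf n}\hat\Sigma+\operatorname{div}(r\mathbf V)\big)\mathbf V\cdot\mathbf n\,d\Gamma. \tag{5}$$
Here $\Delta\hat\Sigma=0$ and $-\Delta\hat P=\hat\Sigma$ in $\Omega$, while $\hat\Sigma=-a\mathbf V\cdot\mathbf n$ and $\hat P=-b\mathbf V\cdot\mathbf n$ on $\Gamma$.

On $\Gamma$, we define
$$g=\frac{y_d}{a},\qquad \mu=1+\frac{\partial_{\mathbf n}y_d}{a},\qquad \rho=\kappa+\frac f{2a},\qquad \beta=-\frac{2b}{a}=g^2-\frac{2r}{a^2},$$
and
$$Q(w):=\|Hw\|_{L^2(\Omega)}^2+(\beta w,\Lambda w)+((\mu g+\rho\beta)w,w). \tag{6}$$

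**Lemma 2.1** *With $w=a\mathbf V\cdot\mathbf n$,*
$$d^2J(\Omega)(\mathbf V,\mathbf V)=Q(w)+\int_\Gamma(\nabla_\Gamma r\cdot\mathbf V+r\operatorname{div}\mathbf V)\,\mathbf V\cdot\mathbf n\,d\Gamma. \tag{7}$$

*Proof* We have $\hat\Sigma=-Hw$ and $\hat P|_\Gamma=\beta w/2$. The second term in (5) is therefore $\frac12(\beta w,\Lambda w)$. By Green's formula, the first is
$$-(\hat\Sigma,\partial_{\mathbf n}\hat P)=\|\hat\Sigma\|^2_{L^2(\Omega)}-(\hat P,\partial_{\mathbf n}\hat\Sigma)=\|Hw\|^2_{L^2(\Omega)}+\tfrac12(\beta w,\Lambda w).$$
On $\Gamma$, (1) gives $\partial_{\mathbf n}^2y=-f-\kappa a$ and $\partial_{\mathbf n}^2p=y_d-\kappa b$. Hence
$$\partial_{\mathbf n}r=y_d(\partial_{\mathbf n}y_d+a)-bf-2\kappa ab=a^2(\mu g+\rho\beta).$$
Expanding $\operatorname{div}(r\mathbf V)$ yields (7). □

### 2.3 Normal Perturbations

For small $v:\Gamma\to\mathbb R$, let $\Omega_v$ be the domain bounded by $\{x+v(x)\mathbf n(x):x\in\Gamma\}$. Given $\varphi\in C^\infty(\mathbb R^N)$, let $j(v,\varepsilon)$ be the cost of $\Omega_v$ for the target $y_d+\varepsilon\varphi$. We call $s$ *admissible* if $s=k+\frac12$ with an integer $k>\frac N2+1$.

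**Lemma 2.2** *Let $s$ be admissible. Near the origin of $H^s\times\mathbb R$, the function $j$ is smooth and $\partial_vj(v,\varepsilon)h=(G(v,\varepsilon),h)$, where $G$ is smooth with values in $H^{s-1}$. The derivative $L:=\partial_vG$ is also smooth with values in $\mathcal L(H^{1/2},H^{-1/2})$. For smooth $v$ and $h$,*
$$(L(v,\varepsilon)h,h)=d^2J(\Omega_v)(h\mathbf n,h\mathbf n), \tag{8}$$
*where the target is $y_d+\varepsilon\varphi$, and $h,\mathbf n$ are extended as constants along the normals of $\Gamma$.*

*Proof* Extend $v\mathbf n$ by a standard linear extension operator to $Ev\in H^{k+1}(\mathbb R^N)^N$. Set $T=id+Ev$, $I=\det DT$ and $A=I\,DT^{-1}DT^{-T}$. These coefficients, and the data composed with $T$, depend smoothly on $v$ in the algebra $H^k(\Omega)$. For small $v$, the operator $-\operatorname{div}A\nabla$ is an isomorphism from $H^{k+1}(\Omega)\cap H^1_0(\Omega)$ onto $H^{k-1}(\Omega)$. Thus the transported states $y^v,p^v$ depend smoothly on $(v,\varepsilon)$ in $H^{k+1}(\Omega)$, and $j$ is smooth.

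By (4) for smooth $v$, and by density in general,
$$G=\Big(A\nabla y^v\cdot\nabla p^v+\tfrac12I\,\big((y_d+\varepsilon\varphi)\circ T\big)^2\Big)\,DT^{-T}\mathbf n\cdot\mathbf n .$$
This is the trace of a function which depends smoothly on $(v,\varepsilon)$ in $H^k(\Omega)$.

The operator $L$ is symmetric, being a second derivative. A symmetric operator $H^s\to H^{s-1}$ also maps $H^{1-s}\to H^{-s}$. By interpolation it maps $H^{1/2}\to H^{-1/2}$, with control of the norm. This proves the assertion on $L$. Finally, (8) follows from $(id+th\mathbf n)\Omega_v=\Omega_{v+th}$. □

**Definition 2.1** The shape $\Omega_v$ is *critical* if $G(v,\varepsilon)=0$. Its *Morse index* is the supremum of the dimensions of the subspaces of $C^\infty(\Gamma)$ on which $(L(v,\varepsilon)h,h)$ is negative definite. It is a *local minimizer* if $v$ minimizes $j(\cdot,\varepsilon)$ under all small perturbations in $H^t$, for some sufficiently large $t$.

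A local minimizer is critical and has index zero. Our negative results therefore hold however smooth the competing perturbations are required to be.

## 3 Morse Index via Re-arrangement of the Hessian

In this section, $\varepsilon=0$ and $\Omega$ is critical. Thus $r=0$ and $\beta=g^2$ on $\Gamma$, and the Hessian is $Q(ah)$. We set
$$Z=\{x\in\Gamma:y_d(x)=0\},\qquad c_2=0,\qquad c_N=(\sqrt3-1)^2\quad(N\ge3),$$
$$\|w\|_X^2=\|w\|_{-1/2}^2+\|gw\|_{1/2}^2,\qquad \|w\|_Y^2=\|w\|_{-1}^2+\|gw\|_0^2 .$$

### 3.1 Preliminary Results

With $u=gw$, the identity $[g,[g,\Lambda]]=g^2\Lambda-2g\Lambda g+\Lambda g^2$ turns (6) into
$$Q(w)=(\Lambda u,u)+(\mu u,w)+(Kw,w)+(\rho u,u),\qquad K:=H^*H+\tfrac12[g,[g,\Lambda]]. \tag{9}$$
The double commutator has principal symbol $-\sum\partial_ig\,\partial_jg\,\partial_{\xi_i}\partial_{\xi_j}|\xi|$. So $K$ has order $-1$ and principal symbol
$$\frac1{2|\xi|}\Big(1-|\nabla_\Gamma g|^2+\frac{(\nabla_\Gamma g\cdot\xi)^2}{|\xi|^2}\Big). \tag{10}$$
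In particular, $|Q(w)|\le C\|w\|_X^2$.

Fix $x_0\in Z$, and put $\alpha=|\nabla_\Gamma g(x_0)|$ and $\mu_0=\mu(x_0)$. Choose coordinates $x\in\mathbb R^{N-1}$ centered at $x_0$ in which the metric is Euclidean at $x_0$. If $\alpha>0$, we take $x_1=g/\alpha$. Write $\xi=(\xi_1,\xi')$, where $\xi'$ is absent if $N=2$. For $\sigma\ge0$ and $\lambda=(\sigma^2+|\xi|^2)^{1/2}$, define
$$q_\sigma(u,w)=\int\Big\{\lambda|\hat u|^2+\mu_0\operatorname{Re}(\hat u\,\overline{\hat w})+\frac1{2\lambda}\Big(1-\frac{\alpha^2|\xi'|^2}{\lambda^2}\Big)|\hat w|^2\Big\}\,d\xi ,$$
where the Fourier transform is unitary. In a chart we use the Euclidean Sobolev norms.

**Lemma 3.1** *For every $\delta>0$ there is a neighborhood $U$ of $x_0$ such that*
$$|Q(w)-q_1(gw,w)|\le\delta\|w\|_X^2+C_\delta\|w\|_Y^2,\qquad w\in C_c^\infty(U).$$
*This holds for the form (9) with any smooth coefficient $\mu$.*

*Proof* Include the surface element in the operators. By (10), the principal symbols of $\Lambda$ and $K$ agree over $x_0$ with those of the first and last multipliers in $q_1$. We apply (3) to the differences.

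The middle terms differ by $\int\vartheta uw\,dx$, where $\vartheta$ is smooth and $\vartheta(x_0)=0$. This is at most $\|\vartheta u\|_{1/2}\|w\|_{-1/2}$ in modulus. By (3) for $\vartheta(1-\Delta)^{1/2}\vartheta$, we have $\|\vartheta u\|_{1/2}\le\delta\|u\|_{1/2}+C_\delta\|u\|_0$. Finally, $|(\rho u,u)|\le C\|w\|_Y^2$. Young's inequality and a renaming of $\delta$ finish the proof. □

The constants of the criterion come from the next lemma.

**Lemma 3.2** *Let $\tau_0=\mu_0^2+c_N\alpha^2$.*

*(1) Let $u,w\in C_c^\infty(\mathbb R^{N-1})$, with $u=\alpha x_1w$ if $\alpha>0$ and $u$ arbitrary if $\alpha=0$. Then*
$$q_1(u,w)\ge\tfrac14(2-\tau_0)\|w\|_{-1/2}^2 .$$

*(2) Let $\tau_0>2$. Put $g_0(x)=\alpha x_1$ if $\alpha>0$, and $g_0=-\operatorname{sign}\mu_0$ if $\alpha=0$. Then there is a real $\psi\in C_c^\infty(\mathbb R^{N-1})$ with $\int\psi=0$ and $q_0(g_0\psi,\psi)<0$.*

*Proof* Completing the square gives
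$$q_\sigma(u,w)=\int\Big\{\Big|\lambda\hat u+\frac{\mu_0}2\hat w\Big|^2+\Big(\frac{2-\mu_0^2}4-\frac{\alpha^2|\xi'|^2}{2\lambda^2}\Big)|\hat w|^2\Big\}\frac{d\xi}\lambda. \tag{11}$$

For (2), it suffices to find a complex $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^{N-1}\setminus\{0\})$. Indeed, $q_0(g_0\psi,\psi)$ is continuous on the Schwartz functions of mean zero, among which those of compact support are dense. Moreover, the multipliers are real and even, so the form is the sum of its values at $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$.

If $\alpha=0$, then (1) is immediate from (11). For (2), concentrate $\hat\psi$ near $|\xi|=|\mu_0|/2$, where the square vanishes.

Let $\alpha>0$, so that $\hat u=i\alpha\,\partial_{\xi_1}\hat w$. For $M=(\sigma^2+|\xi'|^2)^{1/2}>0$, substitute
$$\xi_1=M\sinh\theta,\qquad \hat w=e^{i\mu_0\theta/(2\alpha)}F(\theta,\xi').$$
Then $\lambda=M\cosh\theta$, $d\xi_1/\lambda=d\theta$ and $\lambda\partial_{\xi_1}=\partial_\theta$. Hence
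$$q_\sigma=\iint\Big\{\alpha^2|\partial_\theta F|^2+\Big(\frac{2-\mu_0^2}4-\frac{|\xi'|^2}{M^2}\,\frac{\alpha^2}{2\cosh^2\theta}\Big)|F|^2\Big\}\,d\theta\,d\xi'. \tag{12}$$
For $\sigma=1$, we also have $\iint|F|^2=\|w\|_{-1/2}^2$.

If $N=2$, the term containing $\xi'$ is absent, and (1) follows. For (2), take $\hat\psi$ supported in $\xi>0$ and substitute $\xi=e^\theta$ instead. This gives the same integral, which is negative for a slowly varying $F\in C_c^\infty(\mathbb R)$.

If $N\ge3$, let $\nu=(\sqrt3-1)/2$, so that $\nu(\nu+1)=\frac12$ and $4\nu^2=c_N$. An integration by parts gives the classical factorization for the Pöschl–Teller potential:
$$\int\Big(|F'|^2-\frac{|F|^2}{2\cosh^2\theta}\Big)d\theta=\int|F'+\nu F\tanh\theta|^2d\theta-\nu^2\int|F|^2d\theta .$$
Since $|\xi'|\le M$, this proves (1). For (2), note that $M=|\xi'|$ when $\sigma=0$, and that the square vanishes for $(\cosh\theta)^{-\nu}$. Take for $F$ a sufficiently wide smooth truncation of this function, multiplied by a nonzero function of $\xi'$ in $C_c^\infty(\mathbb R^{N-2}\setminus\{0\})$. □

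### 3.2 Morse Index

For $x\in Z$, define
$$\tau(x)=\begin{cases}c_N|\nabla_\Gamma g(x)|^2&\text{if }\mu g\ge0\text{ in a neighborhood of }x\text{ in }\Gamma,\\ \mu(x)^2+c_N|\nabla_\Gamma g(x)|^2&\text{otherwise.}\end{cases}$$
At a simple zero of $y_d|_\Gamma$, the first case forces $\mu(x)=0$. Hence, at every simple zero,
$$\tau=\frac{(\partial_{\mathbf n}y+\partial_{\mathbf n}y_d)^2+c_N|\nabla_\Gamma y_d|^2}{(\partial_{\mathbf n}y)^2}.$$

**Theorem 3.1** *Let $\Omega$ be a smooth critical shape satisfying (2).*

*(1) If $\tau<2$ on $Z$, then the Morse index is finite, and there are $c,C>0$ with*
$$Q(w)\ge c\|w\|_X^2-C\|w\|_Y^2,\qquad w\in C^\infty(\Gamma). \tag{13}$$

*(2) If $\tau(x_0)>2$ for some $x_0\in Z$, then the Morse index is infinite, even for perturbations supported in an arbitrary neighborhood of $x_0$.*

*In particular, if $\Omega$ is a local minimizer, then $\tau\le2$ on $Z$.*

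*Proof* (1) We first prove (13) for $w$ supported near a given point $x_0\in\Gamma$.

If $x_0\notin Z$, then $\|w\|_0\le C\|gw\|_0$. All terms of (9) but the first are then $O(\|w\|_Y^2)$, and Gårding's inequality for $\Lambda$ applies.

Let $x_0\in Z$. If $\mu g\ge0$ near $x_0$, we discard the nonnegative term $(\mu gw,w)$, that is, we replace $\mu$ by $0$. In either case we then have $\tau_0=\tau(x_0)<2$. Lemma 3.2(1) gives $q_1(gw,w)\ge c\|w\|_{-1/2}^2$. Young's inequality gives
$$q_1(gw,w)\ge\tfrac12\|gw\|_{1/2}^2-C\|w\|_{-1/2}^2.$$
A convex combination of the two bounds yields $q_1(gw,w)\ge c\|w\|_X^2$. Lemma 3.1 now gives (13) near $x_0$.

Take finitely many smooth functions $\chi_i$, supported in such neighborhoods, with $\sum\chi_i^2=1$. The operators $\Lambda-\sum\chi_i\Lambda\chi_i$ and $K-\sum\chi_iK\chi_i$ have orders at most $0$ and $-2$. Thus
$$Q(w)=\sum Q(\chi_iw)+O(\|w\|_Y^2).$$
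Since $\|w\|_X\le C\sum\|\chi_iw\|_X$, we obtain (13).

On any subspace where $Q\le0$, (13) implies $\|w\|_X\le C\|w\|_Y$. The embedding of $H^{-1/2}\times H^{1/2}$ into $H^{-1}\times H^0$ is compact, so the dimensions of these subspaces are bounded.

(2) We have $\tau_0\ge\tau(x_0)>2$. We claim that there are $x^k\to0$ and $\sigma_k\to0^+$ such that
$$g_k(z):=\sigma_k^{-1}g(x^k+\sigma_kz)\to g_0(z)\quad\text{in }C^\infty_{\rm loc}.$$
If $\alpha>0$, take $x^k=0$ and any $\sigma_k\to0^+$. If $\alpha=0$, the definition of $\tau$ provides $x^k\to0$ with $(\mu g)(x^k)<0$. Take $\sigma_k=|g(x^k)|$. Then $g_k(0)=-\operatorname{sign}\mu_0$ for large $k$, and all derivatives of $g_k$ tend to zero locally uniformly, because $\nabla g(0)=0$.

With $\psi$ from Lemma 3.2(2), set
$$w_k(x)=\sigma_k^{-N/2}\psi\big((x-x^k)/\sigma_k\big).$$
Note that $\int|\hat\psi|^2|\xi|^{-1}d\xi<\infty$. By scaling and dominated convergence, $\|w_k\|_X$ is bounded, and
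$$q_1(gw_k,w_k)=q_{\sigma_k}(g_k\psi,\psi)\to q_0(g_0\psi,\psi)<0,$$
$$\|w_k\|_Y^2=\int\frac{\sigma_k|\hat\psi|^2}{\sigma_k^2+|\xi|^2}\,d\xi+\sigma_k\|g_k\psi\|_0^2\to0 .$$
The supports shrink to $x_0$, so Lemma 3.1 shows that $Q(w_k)$ has a negative limit.

For fixed $i$, the bilinear form $Q(w_i,\cdot)$ is the pairing with a smooth function. Hence $Q(w_i,w_k)\to0$ as $k\to\infty$. We can therefore select arbitrarily many of the $w_k$ so that their matrix with respect to $Q$ has negative diagonal and is strictly diagonally dominant. Such a matrix is negative definite. □

The next theorem shows that, at simple zeros, every value allowed by the strict inequality occurs at a true local minimizer.

**Theorem 3.2** *Let $\Omega$ be a bounded smooth domain, and let $s$ be admissible. Let $g,\mu\in C^\infty(\Gamma)$ satisfy*
$$\nabla_\Gamma g\ne0\quad\text{and}\quad\mu^2+c_N|\nabla_\Gamma g|^2<2\qquad\text{on }\{g=0\}.$$
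*Then there are smooth data $f,y_d$ for which $\Omega$ is critical, satisfies (2), has the coefficients $g,\mu$, and obeys*
$$J(\Omega_v)\ge J(\Omega)+c\|v\|_{-1/2}^2\quad\text{for all small }v\in H^{3s+1},$$
*with some $c>0$.*

*Proof* Given a constant $\rho\ge0$, choose $y,p\in C^\infty(\mathbb R^N)$ such that, on $\Gamma$,
$$y=0,\qquad\partial_{\mathbf n}y=-1,\qquad\Delta y=2(\rho-\kappa),$$
$$p=0,\qquad\partial_{\mathbf n}p=g^2/2,\qquad\Delta p=-g,\qquad\partial_{\mathbf n}\Delta p=2-\mu .$$
This is possible, because the conditions prescribe successive normal derivatives. For $f=-\Delta y$ and $y_d=y+\Delta p$, the shape $\Omega$ is critical, with coefficients $g,\mu,\rho$. Its form is $Q(w)=Q^0(w)+\rho\|gw\|_0^2$, where $Q^0$ corresponds to $\rho=0$ and satisfies (13).

We claim that $Q(w)\ge c\|w\|_X^2$ for some $\rho$ and some $c>0$. Otherwise, there are $w_k$ with
$$\|w_k\|_X=1,\qquad Q^0(w_k)+k\|gw_k\|_0^2\le1/k .$$
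Then $gw_k\to0$ in $L^2$. A subsequence of $w_k$ converges weakly in $H^{-1/2}$ to some $w$ with $gw=0$. Near a zero of $g$, use $g$ as the first coordinate and multiply $w$ by a cutoff. The Fourier transform of the product is independent of $\xi_1$. It must vanish, since $\int(1+|\xi|^2)^{-1/2}d\xi_1=\infty$. Thus $w=0$, and $\|w_k\|_Y\to0$ along the subsequence. This contradicts (13).

Fix such a $\rho$. Lemma 2.2 and Taylor's formula give
$$J(\Omega_v)-J(\Omega)\ge c\|v\|_{-1/2}^2-C\|v\|_s^3.$$
The interpolation inequality $\|v\|_s^3\le C\|v\|_{-1/2}^2\|v\|_{3s+1}$ completes the proof. □

*Remark 3.1* In the plane, the target may thus cross zero along a locally optimal boundary with an arbitrarily large ratio $|\nabla_\Gamma y_d|/|\partial_{\mathbf n}y|$. For $N\ge3$, the supremum of this ratio is exactly $\sqrt2/(\sqrt3-1)$. The difference comes from oscillations along $Z$, represented by $\xi'$ in (12).

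## 4 Nearly Attainable Targets via Expansion of the Hessian

In this section the target is attained by $\Omega$, that is, $y_d=y$ in $\Omega$. Then $J(\Omega)=0$ and $p=0$, while $g=\beta=0$ and $\mu=2$ on $\Gamma$. We perturb the target to $y_d+\varepsilon\varphi$ with $\varepsilon>0$. The outcome is governed by the smooth function
$$\gamma:=\frac{\varphi-\Pi\varphi}{\partial_{\mathbf n}y}\quad\text{on }\Gamma .$$

### 4.1 Preliminary Results

Let
$$S_0=H^*H,\qquad S_1=2\gamma,\qquad S_2=\tfrac12(\gamma^2\Lambda+\Lambda\gamma^2).$$
The operator $S_i$ has order $2t_i$, where $t_i=(i-1)/2$.

**Lemma 4.1** *There is a polynomial $\bar v_\varepsilon=\varepsilon v_1+\dots+\varepsilon^4v_4$, with $v_i\in C^\infty(\Gamma)$, such that $G(\bar v_\varepsilon,\varepsilon)=O(\varepsilon^5)$ in every Sobolev norm. Moreover,*
$$a^{-1}L(\bar v_\varepsilon,\varepsilon)a^{-1}=S_{0,\varepsilon}+\varepsilon S_{1,\varepsilon}+\varepsilon^2S_{2,\varepsilon},$$
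*where $S_{i,\varepsilon}\to S_i$ in $\mathcal L(H^{k+t_i},H^{k-t_i})$ as $\varepsilon\to0$, for every integer $k\ge0$.*

*Proof* We have $G(0,0)=0$. By (7) and (8), $L_0:=L(0,0)=aH^*Ha$, which is a bijection of $C^\infty(\Gamma)$. Lemma 2.2 holds for all admissible $s$. Hence the coefficient of $\varepsilon^i$ in $G(\bar v_\varepsilon,\varepsilon)$ is $L_0v_i$ plus a smooth function determined by $v_1,\dots,v_{i-1}$. We choose the $v_i$ successively so that these coefficients vanish. Since $\partial_\varepsilon G(0,0)=aH^*\varphi$, the first choice is
$$av_1=-(H^*H)^{-1}H^*\varphi=-\Pi\varphi|_\Gamma .$$

Apply (7) and (8) on $\Omega_{\bar v_\varepsilon}$, and transport all boundary functions to $\Gamma$. The target becomes $\varepsilon(av_1+\varphi)+O(\varepsilon^2)=\varepsilon a\gamma+O(\varepsilon^2)$. The function $G$ is $r$ times a factor tending to $1$. So the coefficients of the perturbed shape satisfy, in $C^\infty(\Gamma)$,
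$$r=O(\varepsilon^5),\qquad g/\varepsilon\to\gamma,\qquad\beta/\varepsilon^2\to\gamma^2,\qquad\mu\to2,\qquad\rho=O(1).$$
The argument of $Q$ is $m_\varepsilon ah$, with $m_\varepsilon\to1$ in $C^\infty(\Gamma)$. Since $\operatorname{div}(h\mathbf n)=h\operatorname{div}\mathbf n$, the integral in (7) is the form of a multiplication operator of size $O(\varepsilon^5)$. We collect it and the last term of (6) in $\varepsilon S_{1,\varepsilon}$. Then $S_{1,\varepsilon}\to2\gamma$.

Let $S_{0,\varepsilon}$ and $\varepsilon^2S_{2,\varepsilon}$ be the symmetric operators given by the first two terms of (6). Apart from convergent smooth factors, they are built from the extension operator $H_\varepsilon$ and the Dirichlet-to-Neumann map $\Lambda_\varepsilon$ of $\operatorname{div}A\nabla$. Here $A$ is the matrix from the proof of Lemma 2.2, and it tends to the identity in $C^\infty(\bar\Omega)$. A Neumann series for the Dirichlet problem gives, for integers $k\geq0$,
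$$H_\varepsilon\to H\ \text{ in }\mathcal L(H^{k+1/2},H^{k+1}(\Omega)),\qquad \Lambda_\varepsilon\to\Lambda\ \text{ in }\mathcal L(H^{k+1/2},H^{k-1/2}).$$
Since $-H_\varepsilon^*F$ is the conormal derivative of the Dirichlet solution with source $F$, it also gives $H_\varepsilon^*\to H^*$ in $\mathcal L(H^k(\Omega),H^{k+1/2})$. By duality, $H_\varepsilon\to H$ in $\mathcal L(H^{-1/2},L^2(\Omega))$. The remaining assertions follow by composition. □

The inverse of $L_0$ loses a derivative, and so does $G$. The implicit function theorem is therefore not available. Critical shapes can nevertheless be located.

**Lemma 4.2** *Let $s$ be admissible. There are $\delta,C_0>0$ such that, for small $\varepsilon>0$, every solution of $G(v,\varepsilon)=0$ with $\|v\|_{s+6}<\delta$ belongs to*
$$B_\varepsilon:=\{v:\|v-\bar v_\varepsilon\|_s<C_0\varepsilon^3\}.$$
*Moreover, uniformly for $v\in B_\varepsilon$ and $w=ah\in H^{1/2}$,*
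$$(L(v,\varepsilon)h,h)=\sum_{i=0}^2\varepsilon^i(S_iw,w)+o(1)\big(\|w\|_{-1/2}^2+\varepsilon^2\|w\|_{1/2}^2\big). \tag{14}$$

*Proof* Put $z=v-\bar v_\varepsilon$. Lemma 2.2, with $s+2$ in place of $s$, gives
$$\|z\|_s\le C\|L_0z\|_{s+1}\le C\big(\varepsilon^5+\varepsilon\|z\|_{s+2}+\|z\|_{s+2}^2\big).$$
By interpolation,
$$\|z\|_{s+2}^2\le C\|z\|_s\|z\|_{s+4}\le C(\delta+\varepsilon)\|z\|_s,\qquad \|z\|_{s+2}\le C\|z\|_s^{2/3}\|z\|_{s+6}^{1/3}.$$
For small $\delta$ and $\varepsilon$, we obtain $\|z\|_s\le C\varepsilon^5+C\varepsilon\|z\|_s^{2/3}$. Hence $\|z\|_s\le C\varepsilon^3$.

For $v\in B_\varepsilon$, Lemma 2.2 shows that $L(v,\varepsilon)-L(\bar v_\varepsilon,\varepsilon)=O(\varepsilon^3)$ in $\mathcal L(H^{1/2},H^{-1/2})$. Now (14) follows from Lemma 4.1 with $k=0$, together with $2\varepsilon\|w\|_0^2\le\|w\|_{-1/2}^2+\varepsilon^2\|w\|_{1/2}^2$. □

### 4.2 Local Minimizers

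**Theorem 4.1** *Let $\Omega$ be smooth and satisfy (2), let $y_d=y$ in $\Omega$, let $\varphi\in C^\infty(\mathbb R^N)$, and let $s$ be admissible. There are $\delta,\varepsilon_0,c>0$ such that the following holds for the target $y_d+\varepsilon\varphi$, $0<\varepsilon<\varepsilon_0$, in the fixed neighborhood $\mathscr U=\{\Omega_v:\|v\|_{s+6}<\delta\}$.*

*(1) If $\gamma>0$ on $\Gamma$, then $\mathscr U$ contains exactly one critical shape. It is a strict local minimizer with respect to $H^s$ perturbations.*

*(2) If $\gamma<0$ somewhere on $\Gamma$, then every critical shape in $\mathscr U$ has Morse index at least $c\,\varepsilon^{1-N}$. In particular, $\mathscr U$ contains no local minimizer.*

*Proof* (1) All three operators $S_i$ have positive principal symbols. We have
$$(S_0w,w)\ge c\|w\|_{-1/2}^2,\qquad(S_1w,w)\ge0,\qquad(S_2w,w)\ge c\|w\|_{1/2}^2-C\|w\|_{-1/2}^2. \tag{15}$$
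By (14), the function $j(\cdot,\varepsilon)$ is strictly convex on $B_\varepsilon$ for small $\varepsilon$. In view of Lemma 4.2, only existence remains to be shown.

Write $s+6=k+\frac12$. Gårding's inequality gives
$$((1-\Delta_\Gamma)^kS_iw,w)\ge c\|w\|_{k+t_i}^2-C\|w\|_{-1/2}^2,\qquad i=0,1,2.$$
Let $D=(1-\Delta_\Gamma)^k+M$, with a large constant $M$. By (15), for small $\varepsilon$,
$$\sum\varepsilon^i(DS_iw,w)\ge c\sum\varepsilon^i\|w\|_{k+t_i}^2 .$$
By Lemma 4.1, this remains true, with a smaller $c$, for $S_{i,\varepsilon}$ in place of $S_i$. The right-hand side is at least $c\varepsilon^2\|w\|_{k+1/2}^2$. The Lax–Milgram lemma therefore shows that
$$L_\varepsilon:=L(\bar v_\varepsilon,\varepsilon):H^{s+6}\to H^{s+5}$$
is invertible, with $\|L_\varepsilon^{-1}\|\le C\varepsilon^{-2}$.

Consider the map $z\mapsto z-L_\varepsilon^{-1}G(\bar v_\varepsilon+z,\varepsilon)$ on the ball $\|z\|_{s+6}\le\varepsilon^{5/2}$. Its value at $0$ is $O(\varepsilon^3)$. By Lemma 2.2, its Lipschitz constant is $O(\varepsilon^{1/2})$. It thus has a fixed point, which gives a critical shape in $\mathscr U$.

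(2) Let $\gamma(x_0)<0$, and put $\sigma=\varepsilon|\gamma(x_0)|$. Use coordinates in which the metric is Euclidean at $x_0$. Given $\eta>0$, (3) and (14) provide a neighborhood $U$ of $x_0$, independent of $\varepsilon$, such that
$$(L(v,\varepsilon)h,h)\le(\tfrac12+\eta)\|w\|_{-1/2}^2-(2-\eta)\sigma\|w\|_0^2+(1+\eta)\sigma^2\|w\|_{1/2}^2+C_\eta\|w\|_{-1}^2$$
for all small $\varepsilon$, all $v\in B_\varepsilon$, and all $w=ah\in C_c^\infty(U)$. For $\lambda=(1+|\xi|^2)^{1/2}$, we have
$$2\lambda^{-1}\le\sigma+\sigma^{-1}\lambda^{-2},\qquad 2\lambda\le\sigma^{-1}+\sigma\lambda^2 .$$
Choosing first $\eta$ and then $\varepsilon$ small, we infer
$$(L(v,\varepsilon)h,h)\le\tfrac13\sigma^{-1}\|w\|_{-1}^2-\tfrac65\sigma\|w\|_0^2+\tfrac23\sigma^3\|\nabla w\|_0^2 .$$
Take $w=\sigma\partial_1F$ with $F\in C_c^\infty(U)$. Then $\|w\|_{-1}\le\sigma\|F\|_0$, and the bound becomes local:
$$(L(v,\varepsilon)h,h)\le\sigma\int\Big(\tfrac13F^2-\tfrac65\sigma^2|\partial_1F|^2+\tfrac23\sigma^4|\nabla\partial_1F|^2\Big)dx. \tag{16}$$

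Let $\Phi(z)=\chi(z/R)\cos z_1$, with a nonzero $\chi\in C_c^\infty(\mathbb R^{N-1})$. As $R\to\infty$, the squared $L^2$ norms of $\Phi$, $\partial_1\Phi$ and $\nabla\partial_1\Phi$ are asymptotically equal. Since $\frac13-\frac65+\frac23<0$, we can fix $R$ so that the right-hand side of (16) is negative for every translate of $\Phi(x/\sigma)$. At least $c\sigma^{1-N}$ such translates have disjoint supports in $U$. The right-hand side of (16) is negative definite on their span. By Lemma 4.2, this applies to every critical shape in $\mathscr U$. □

*Remark 4.1* Critical shapes can exist in case (2), and the exponent $1-N$ is then optimal in general. Let $\Omega$ be the unit ball, $f=N$, $y_d=(1-|x|^2)/2$ and $\varphi=|x|^2$. Then $a=-1$, $\Pi\varphi=N/(N+2)$ and $\gamma=-2/(N+2)$.

For $\varepsilon=0$, the radius $1$ is a nondegenerate minimum of $J$ among concentric balls. For small $\varepsilon$, there is thus a ball of radius $R\approx1$ which minimizes $J$ among nearby concentric balls. By symmetry, it is a critical shape. On spherical harmonics of degree $l$, the form (6) has the eigenvalue
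$$\frac R{2l+N}+\frac{g^2l}R+\mu g+\rho g^2,\qquad g\sim-\frac{2\varepsilon}{N+2},\quad\mu\to2 .$$
Asymptotically, it is negative for $1-1/\sqrt2<l|g|<1+1/\sqrt2$. So the index is of exact order $\varepsilon^{1-N}$, and the unstable modes have wavelength of order $\varepsilon$.

*Remark 4.2* The map $\varphi\mapsto\gamma$ is onto $C^\infty(\Gamma)$. Indeed, if $\psi=\partial_{\mathbf n}\psi=0$ on $\Gamma$, then $\Pi\Delta\psi=0$, and $\Delta\psi|_\Gamma$ can be prescribed. Hence $\gamma$ changes sign for a nonempty open set of directions $\varphi$. For these, Theorem 4.1(2) applies to both $\varphi$ and $-\varphi$.

## 5 Conclusions

For smooth critical shapes with $\partial_{\mathbf n}y\neq0$, finiteness of the Morse index of the tracking functional is decided by the size of $\tau$ at the boundary zeros of the target. The threshold is $2$. Near an attainable target, the existence of local minimizers is decided by the boundary sign of the non-harmonic part of the data error.

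The borderline cases $\max\tau=2$ and $\min\gamma=0$ are not settled here, and neither are boundary points at which $\partial_{\mathbf n}y$ vanishes.
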